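\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\spn}{span}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Root-Exponential Convergence of an Outer Approximation Method for Strongly Monotone Variational Inequalities with Regular Split Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a strongly monotone and Lipschitz continuous variational inequality over the fixed point set of a firmly nonexpansive operator $T$ in a Hilbert space. The main example is the solution set of a split convex feasibility problem. We equip the outer approximation method with an adaptive rule which mixes many short steps with occasional long ones and uses no dual variables. The iterates always converge in norm. Their error after $k$ steps is $O(e^{-c\sqrt k})$ if $T$ has a conic approximation with a quadratic remainder at the solution and the linearized multiplier equation is solvable with a linear error bound. This covers every piecewise affine $T$ on $\RR^d$. It also covers finitely many polyhedral or smooth constraint sets, with Slater's condition for the latter, and without strict complementarity or linear independence. The exponent $1/2$ is optimal in the following sense. There are a split problem satisfying our assumptions and a starting point for which every outer approximation method built from relaxations of $T$, with step sizes at most $1/2$, has error at least $e^{-8\sqrt k}/28$ at every step $k$.

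\smallskip
\noindent\textbf{Keywords:} Landweber transform, outer approximation, rate of convergence, split convex feasibility problem, variational inequality.

\smallskip
\noindent\textbf{AMS Subject Classification:} 47H09, 47J20, 47J25, 65K15, 90C60.
\end{abstract}

\section{Introduction}

Let $\HH_1$ be a real Hilbert space, let $F\colon\HH_1\to\HH_1$ be $\alpha$-strongly monotone and $L$-Lipschitz continuous, and let $S\subseteq\HH_1$ be nonempty, closed and convex. The \emph{variational inequality} VI($F$, $S$) asks for the unique point $x^*\in S$ such that
\begin{equation}\label{eq:VI}
\langle Fx^*,z-x^*\rangle\ge0\qquad\text{for all }z\in S.
\end{equation}
We are mainly interested in the \emph{split} constraint
\begin{equation}\label{eq:S}
S=\bigcap_{i=1}^m C_i\cap\bigcap_{j=1}^n A^{-1}(Q_j),
\end{equation}
where $A\neq0$ is a bounded linear operator from $\HH_1$ to a real Hilbert space $\HH_2$, and the sets $C_i\subseteq\HH_1$ and $Q_j\subseteq\HH_2$ are closed and convex.

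The gradient projection method solves \eqref{eq:VI} at a linear rate, but it needs the projection $P_S$. The \emph{outer approximation method} of Fukushima \cite{Fuk86} avoids this projection. In the form given by Gibali, Reich and Zalas \cite{GRZ17}, it reads
\begin{equation}\label{eq:OAM}
u_{k+1}:=\big(\id+\alpha_k(P_{H_k}-\id)\big)(u_k-\lambda_kFu_k),\qquad
H_k:=\{z\colon\langle u_k-T_ku_k,z-T_ku_k\rangle\le0\}.
\end{equation}
Here $\lambda_k\ge0$, $\alpha_k\in(0,2)$ and $T_k$ is a cutter with $S\subseteq\fix T_k$. A close relative is Yamada's \emph{hybrid steepest descent method} \cite{Yam01} for $S=\fix T$,
\begin{equation}\label{eq:HSD}
u_{k+1}:=Tu_k-\lambda_kF(Tu_k).
\end{equation}
Cegielski, Gibali, Reich and Zalas \cite{CGRZ} used the Landweber transform to construct cutters for \eqref{eq:S}. They proved norm convergence of \eqref{eq:OAM} for null and non-summable step sizes, under closed range and bounded regularity assumptions. Their theorem gives no rate. This leaves open how much of the speed of the gradient projection method must be given up when $S$ is replaced by a single half-space.

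The rates we know for related methods with vanishing parameters are polynomial, except in special situations such as weak sharp minima; see \cite{SS17,BCCH25} and the survey of rates in \cite{ZCXZ24}. One can do better by storing more information. For example, Dykstra's algorithm keeps one correction for each constraint and converges linearly on polyhedra \cite{DH94}, and an additional vector allows constant steps in a variant of \eqref{eq:HSD} when $T$ is affine \cite{SY18}. These methods are not of the form \eqref{eq:OAM}.

We show that \eqref{eq:OAM} itself can converge faster than any power of $k$, and we determine the optimal order. Let $S=\fix T$ with $T$ firmly nonexpansive. Algorithm \ref{alg} is the instance of \eqref{eq:OAM} with $\alpha_k=1$, with $T_k$ alternating between $T$ and $\id$, and with adaptive step sizes which do not use $\alpha$ or $L$. Our results are as follows.
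\begin{enumerate}[(a)]
\item The iterates always converge in norm to $x^*$. If the problem is \emph{conically regular} (Definition \ref{def:reg}), then $\|u_k-x^*\|=O(e^{-c\sqrt k})$, with constants depending on the problem and the starting point (Theorem \ref{th:main}). Accuracy $\delta$ thus costs $O(\log^2(1/\delta))$ evaluations of $F$ and $T$.
\item Conic regularity holds for the product and simultaneous operators associated with \eqref{eq:S} if each set is polyhedral or smooth and Slater's condition holds for the non-polyhedral ones. It also holds for piecewise affine $T$ on $\RR^d$, for linear equations with closed range, and for nondegenerate, strictly complementary linear matrix inequalities (Theorem \ref{th:classes}).
\item There are a conically regular split problem and a starting point with the following property. For all step sizes $\lambda_k\in[0,1/2]$, all $\alpha_k$ and all relaxations $T_k$ of $T$, the error of \eqref{eq:OAM} is at least $e^{-8\sqrt k}/28$. For such step sizes, the error of \eqref{eq:HSD} is at least $1/(7k+14)$ (Theorem \ref{th:lower}).
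\end{enumerate}

The reason for (a) is geometric. Near $x^*$, a run of $O(\log(1/\eps))$ steps of \eqref{eq:HSD} with step size $\eps$ makes $u-Tu$ equal to $-\eps Fu$ up to an error of order $\eps^2$. The half-space built at $u$ then absorbs the large part of a long step. What remains is essentially a forward step for the strongly monotone operator $F+(\id-T)/\eps$, taken at a point where this operator is small. Its large Lipschitz constant does no harm there, and so $\eps$ can be decreased geometrically.

Alternating short and long steps is an established idea. It underlies projective integrators for stiff equations \cite{GK03}, the big-step-little-step method for multiscale objectives \cite{KMSSVY22}, and the method of Davis, Drusvyatskiy and Jiang \cite{DDJ24} for smooth functions with fourth-order growth. Davis and Jiang \cite{DJ22} obtained a local nearly linear rate for nonsmooth minimization under quadratic growth and an active manifold assumption. These works concern differential equations or minimization. Here neither $F$ nor $\id-T$ need be a gradient, and the solution may be degenerate.

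Section \ref{sec:pre} collects the tools. Section \ref{sec:main} contains the algorithm, its analysis, the classes of regular problems and the lower bound.

\section{Preliminaries}\label{sec:pre}

We write $t_+:=\max\{t,0\}$ and denote by $d(x,D)$ the distance from $x$ to $D$. Logarithms are natural.

\subsection{Firmly Nonexpansive Operators}

An operator $T$ is \emph{firmly nonexpansive} if $B:=\id-T$ satisfies
\[
\|Tx-Ty\|^2+\|Bx-By\|^2\le\|x-y\|^2\qquad\text{for all }x,y.
\]
We use the following standard facts; see \cite[Chapter 4]{BC17}. The operator $B$ is monotone and nonexpansive. If $x_k\rightharpoonup x$ and $Bx_k\to0$, then $x\in\fix T$. Finally, $T$ is a \emph{cutter}, that is,
\begin{equation}\label{eq:H}
\fix T\subseteq H(u):=\{z\colon\langle Bu,z-Tu\rangle\le0\}\qquad\text{for all }u.
\end{equation}
If $Bu=0$, then $H(u)$ is the whole space. Otherwise,
\begin{equation}\label{eq:PH}
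P_{H(u)}x=x-\frac{\langle Bu,x-Tu\rangle_+}{\|Bu\|^2}\,Bu.
\end{equation}
In both cases,
\begin{equation}\label{eq:ray}
P_{H(u)}(u+\sigma Bu)=Tu\qquad\text{for all }\sigma\ge0.
\end{equation}

Define the \emph{short step} operator $U_\eps:=(\id-\eps F)T$. The next lemma is standard (compare with \cite{Yam01}); we include its proof.

\begin{lemma}\label{lem:path}
Let $T$ be firmly nonexpansive with $\fix T=S$ and let $0<\eps\le\alpha/L^2$. Then $\id-\eps F$ and $U_\eps$ are contractions with constant $1-\alpha\eps/2$. The fixed point $x_\eps$ of $U_\eps$ converges in norm to $x^*$ as $\eps\to0$.
\end{lemma}

\begin{proof}
The first claim follows from $1-2\alpha\eps+L^2\eps^2\le(1-\alpha\eps/2)^2$. Put $y_\eps:=Tx_\eps$, so that $Bx_\eps=-\eps Fy_\eps$. By \eqref{eq:H}, we have $\langle Fy_\eps,y_\eps-x^*\rangle\le0$, and hence
\[
\alpha\|y_\eps-x^*\|^2\le\langle Fx^*,x^*-y_\eps\rangle.
\]
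Thus $y_\eps$ is bounded and $x_\eps-y_\eps=Bx_\eps\to0$. Every weak cluster point of $y_\eps$ as $\eps\to0$ therefore lies in $S$. By \eqref{eq:VI}, the upper limit of the right-hand side is nonpositive. Hence $y_\eps\to x^*$ and $x_\eps\to x^*$.
\end{proof}

\subsection{Landweber Transform}

For a closed and convex set $Q\subseteq\HH_2$ which meets the range of $A$, the \emph{Landweber operator}
\[
\mathcal L\{P_Q\}x:=x+\|A\|^{-2}A^*(P_QAx-Ax)
\]
is firmly nonexpansive and its fixed point set is $A^{-1}(Q)$; see \cite[Section 2.2]{CGRZ} and \cite[Chapter 4]{BC17}. Let $V_1,\dots,V_{m+n}$ be the operators $P_{C_i}$ and $\mathcal L\{P_{Q_j}\}$, in any order. Following \cite{CGRZ}, we consider the \emph{product} and the \emph{simultaneous} operators
\begin{equation}\label{eq:T}
T:=\tfrac12(\id+V_{m+n}\cdots V_1)\qquad\text{and}\qquad T:=\sum_l\omega_lV_l,
\end{equation}
where $\omega_l>0$ and $\sum_l\omega_l=1$. For any firmly nonexpansive $V_l$ with a common fixed point, both formulae define firmly nonexpansive operators with $\fix T=\bigcap_l\fix V_l$ \cite[Chapter 4]{BC17}. In our case this is the set \eqref{eq:S}.

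\subsection{Regular Sets}

A closed and convex subset of a Hilbert space is \emph{polyhedral} if it is a finite intersection of half-spaces. We call it \emph{smooth} if each of its boundary points belongs to a closed ball of positive radius contained in the set. For example, $\{g\le0\}$ is smooth if $g$ is convex, has a Lipschitz gradient and takes a negative value.

\begin{lemma}\label{lem:sets}
Let $D$ be polyhedral or smooth, let $x\in D$ and let $K$ be the tangent cone to $D$ at $x$. Then $K$ is polyhedral and $P_D(x+h)=x+P_Kh+O(\|h\|^2)$ as $h\to0$.
\end{lemma}

\begin{proof}
We may take $x=0$. If $D$ is polyhedral or $0$ is an interior point, then $D$ and $K$ coincide near $0$ and the claim is clear. Otherwise $D$ contains a ball with radius $r$ and center $-rn$, where $\|n\|=1$, and $D\subseteq K=\{h\colon\langle n,h\rangle\le0\}$. Comparing $D$ with these two sets, we get
\[
\langle n,h\rangle_+\le d(h,D)\le\langle n,h\rangle_++\|h\|^2/(2r).
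\]
If $h\in D$, then $P_Dh=P_Kh$. If $h\notin D$, put $p:=P_Dh$ and $n':=(h-p)/\|h-p\|$. Since $r(n'-n)\in D$, $\langle n,p\rangle\le0$ and $\|p\|\le\|h\|$, we have
\[
\tfrac r2\|n'-n\|^2=\langle n',r(n'-n)\rangle\le\langle n',p\rangle\le\|n'-n\|\,\|h\|.
\]
Hence $n'=n+O(\|h\|)$ and $h-p=d(h,D)\,n'=\langle n,h\rangle_+n+O(\|h\|^2)$.
\end{proof}

\subsection{Regular Operators}

\begin{definition}\label{def:reg}
Let $T$ be firmly nonexpansive with $\fix T=S$. We say that the problem $(F,T)$ is \emph{conically regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] There is a positively homogeneous operator $T'\colon\HH_1\to\HH_1$ such that
\[
T(x^*+h)=x^*+T'h+O(\|h\|^2)\qquad\text{as }h\to0.
\]
\item[(R2)] With $B':=\id-T'$, the set $W:=\{w\colon B'w=-Fx^*\}$ is nonempty, and for each $R>0$ there is $\kappa>1$ such that
\[
d(w,W)\le\kappa\|B'w+Fx^*\|\qquad\text{whenever }\|w\|\le R.
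\]
\end{enumerate}
\end{definition}

Under (R1) we have $T'h=\lim_{t\downarrow0}(T(x^*+th)-x^*)/t$, so $T'$ is firmly nonexpansive and $T'0=0$. The points of $W$ play the role of Lagrange multipliers. Since $d(\cdot,W)$ is bounded on balls, it suffices to verify the inequality in (R2) when $\|B'w+Fx^*\|$ is small.

A map between finite-dimensional spaces is \emph{piecewise affine} if it is a continuous selection of finitely many affine maps. Its graph is then a finite union of polyhedra, and so its range is closed. Projections onto polyhedra are piecewise affine. For these facts see \cite[Chapter 2]{Sch12}.

\begin{theorem}[Robinson \cite{Rob81}]\label{th:Rob}
If $\psi$ is piecewise affine and $c$ belongs to its range, then there are $\kappa,\delta>0$ such that $d(w,\psi^{-1}(c))\le\kappa\|\psi(w)-c\|$ whenever $\|\psi(w)-c\|\le\delta$.
\end{theorem}

\begin{lemma}\label{lem:crit}
Assume that \textup{(R1)} holds, that $\langle Fx^*,h\rangle\ge0$ for all $h\in\fix T'$, and that $B'=\psi\circ P_E$ for a finite-dimensional subspace $E$ and a piecewise affine map $\psi\colon E\to E$. Then \textup{(R2)} holds.
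\end{lemma}

\begin{proof}
The variational inequality for the operator $h\mapsto h+Fx^*$ over $\fix T'$ has the solution $0$. Lemma \ref{lem:path} gives points $h_\eps\to0$ with $B'h_\eps=-\eps(T'h_\eps+Fx^*)$. By homogeneity, $B'(h_\eps/\eps)\to-Fx^*$. The range of $B'$ is closed, so $W\ne\emptyset$. Since $d(w,W)=d(P_Ew,\psi^{-1}(-Fx^*))$, the error bound follows from Theorem \ref{th:Rob}.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{algorithm}\label{alg}
Choose $v_0\in\HH_1$ and set $\nu_0:=4$, $\eps_0:=1/4$. In stage $j=0,1,2,\dots$ write
\[
\eps:=\eps_j,\qquad\nu:=\nu_j,\qquad\gamma:=\nu^{1/4},\qquad\lambda:=\nu^{-1/2},\qquad m_j:=\lceil\nu\log(1/\eps)\rceil.
\]
Compute the points $u=U_\eps^iv_j$ for $i=0,\dots,m_j-1$, stopping at the first one which satisfies
\begin{equation}\label{eq:test}
\|U_\eps u-u\|\le\gamma\eps^2.
\end{equation}
\begin{itemize}
\item If such a point $u$ is found, the stage is \emph{successful}. Take the \emph{long step}
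\begin{equation}\label{eq:long}
y:=P_{H(u)}(u-\lambda Fu),\qquad v_{j+1}:=y-\eps Fy,
\end{equation}
and set $\nu_{j+1}:=\nu$ and $\eps_{j+1}:=(1-1/\nu)\eps$.
\item Otherwise the stage \emph{fails}. Set $v_{j+1}:=U_\eps^{m_j}v_j$, $\nu_{j+1}:=2\nu$ and $\eps_{j+1}:=\min\{\eps,1/(2\nu)\}$.
\end{itemize}
\end{algorithm}

The long step consists of two steps of \eqref{eq:OAM} with $\alpha_k=1$. The first uses the cutter $T$ and the step size $\lambda$. The second uses the cutter $\id$ and the step size $\eps$. By \eqref{eq:ray}, a short step is the same pair with $\lambda$ replaced by $0$. We denote by $\{u_k\}_{k=0}^\infty$, with $u_0=v_0$, the resulting sequence of iterates of \eqref{eq:OAM}. It includes the intermediate points $Tu$ and $y$, and stage $j$ contributes at most $2m_j$ steps.

\begin{theorem}\label{th:main}
Let $F$ be $\alpha$-strongly monotone and $L$-Lipschitz continuous, and let $T$ be firmly nonexpansive with $S=\fix T\ne\emptyset$. Let $\{u_k\}_{k=0}^\infty$ be generated by Algorithm \ref{alg}.
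\begin{enumerate}[(i)]
\item The sequence $\{u_k\}_{k=0}^\infty$ converges in norm to the solution $x^*$ of VI($F$, $S$).
\item If $(F,T)$ is conically regular, then only finitely many stages fail, and there are $M,c>0$, depending on $F$, $T$ and $u_0$, such that
\[
\|u_k-x^*\|\le Me^{-c\sqrt k},\qquad k=0,1,2,\dots
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, $\eps_j\le1/\nu_j$ and $\eps_j/2\le\eps_{j+1}\le\eps_j$. Moreover, $\eps_j\to0$, because either $\nu_j\to\infty$ or $\eps_j$ eventually decreases geometrically. In each stage,
\begin{equation}\label{eq:par}
\lambda\gamma^2=1,\qquad\gamma\eps\le\lambda,\qquad\gamma\eps\le\eps^{3/4}.
\end{equation}
We only consider large $j$, so that Lemma \ref{lem:path} applies. The letter $M$ denotes constants which do not depend on $j$ and may change from line to line. We put $\theta:=1-\alpha\eps/2$.

If a stage fails and $\eps_{j+1}<\eps$, then $\eps>1/(2\nu)$ and $\eps m_j\ge\frac12\log(1/\eps)$. For large $j$ of this kind we therefore have
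\begin{equation}\label{eq:fail}
\theta^{m_j}\le\eps^{\alpha/4}\le1/4.
\end{equation}

\textbf{Step 1.} We estimate the long step of a successful stage. Since $U_\eps$ is a $\theta$-contraction, \eqref{eq:test} gives
\begin{equation}\label{eq:near}
\|u-x_\eps\|\le2\gamma\eps/\alpha.
\end{equation}
Thus $u\to x^*$ along the successful stages. Put $b:=Bu$. From $u-U_\eps u=b+\eps F(Tu)$ and \eqref{eq:test} we obtain
\begin{equation}\label{eq:res}
\|b\|\le M\eps,\qquad\|Fu+b/\eps\|\le\gamma\eps+L\|b\|\le M\gamma\eps.
\end{equation}
By \eqref{eq:ray} with $\sigma=\lambda/\eps$ and the nonexpansivity of $P_{H(u)}$,
\[
\|y-Tu\|\le\lambda\|Fu+b/\eps\|\le M\eps.
\]
Furthermore, $v_{j+1}-u-(y-Tu)=(U_\eps u-u)-\eps(Fy-F(Tu))$. Consequently,
\begin{equation}\label{eq:jump}
\|v_{j+1}-u-(y-Tu)\|\le M\gamma\eps^2\le M\lambda\eps,\qquad
\|y-u\|+\|v_{j+1}-u\|\le M\eps.
\end{equation}

\textbf{Step 2.} We prove (i). Let $a_j:=\|v_j-x_{\eps_j}\|$. Short steps do not increase the distance to $x_\eps$, so $a_{j+1}\le a_j$ if $\eps_{j+1}=\eps_j$. If $\eps_{j+1}<\eps_j$, then $a_{j+1}\le a_j/4+o(1)$. This follows from $x_\eps\to x^*$, combined with \eqref{eq:fail} for a failed stage and with \eqref{eq:near} and \eqref{eq:jump} for a successful one. Since $\eps_{j+1}<\eps_j$ infinitely often, we get $a_j\to0$.

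The operator $T$ does not increase the distance to $x^*$. Hence, by \eqref{eq:jump}, every iterate $u_k$ of stage $j$ satisfies
\begin{equation}\label{eq:all}
\|u_k-x^*\|\le a_j+\|x_{\eps_j}-x^*\|+M\eps_j.
\end{equation}
This proves (i). From now on we assume conic regularity.

\textbf{Step 3.} We approximate the curve $x_\eps$ by a ray. Fix $w^*\in W$, with $w^*:=0$ if $Fx^*=0$, and put $z(t):=x^*+tw^*$. By (R1), $Bz(t)=-tFx^*+O(t^2)$ as $t\downarrow0$. Both $z(t)$ and $Tz(t)$ lie within $t\|w^*\|$ of $x^*$. Hence there is $R_0\ge1$ such that, for small $t$ and $\eps$,
\begin{equation}\label{eq:z}
\|Fz(t)+Bz(t)/t\|\le Mt,\qquad\|U_\eps z(\eps)-z(\eps)\|\le\tfrac\alpha2R_0\eps^2.
\end{equation}
In stage $j$ define the scaled distance $\rho(x):=\|x-z(\eps)\|/\eps$. The second inequality in \eqref{eq:z} gives $\rho(U_\eps x)\le\theta\rho(x)+(1-\theta)R_0$. Therefore
\begin{equation}\label{eq:rho}
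\rho(U_\eps^ix)\le\theta^i\rho(x)+(1-\theta^i)R_0\le\max\{\rho(x),R_0\},\qquad i\ge0.
\end{equation}
In particular, $\rho(x_\eps)\le R_0$, and so
\begin{equation}\label{eq:xeps}
\|x_\eps-x^*\|\le M\eps.
\end{equation}

In Steps 4--6 we suppose that infinitely many stages fail and derive a contradiction. Under this supposition, $\nu\to\infty$ and $\lambda\to0$ as $j\to\infty$.

\textbf{Step 4.} We show that each successful stage with large $j$ satisfies
\begin{equation}\label{eq:contr}
\rho(v_{j+1})\le(1-\alpha\lambda/2)\max\{\rho(u),1\}+M\lambda.
\end{equation}

\textbf{Case $Fx^*=0$.} Here $z(\eps)=x^*$ is fixed by $\id-\lambda F$, by $P_{H(u)}$ and by $\id-\eps F$. Thus \eqref{eq:contr} follows from Lemma \ref{lem:path} as soon as $\lambda\le\alpha/L^2$.

\textbf{Case $Fx^*\ne0$.} By \eqref{eq:res}, $b/\eps\to-Fx^*$, so $\|b\|\ge\eps/M$. The number $s:=-\langle Fu,b\rangle/\|b\|^2$ satisfies
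\[
|s-1/\eps|\le\|Fu+b/\eps\|/\|b\|\le M\gamma.
\]
Since $\gamma\eps\to0$, it is positive, and $t:=1/s$ satisfies
\begin{equation}\label{eq:t}
|t-\eps|\le M\gamma\eps^2\le M\lambda\eps.
\end{equation}
We have $\langle b,u-\lambda Fu-Tu\rangle=(1+\lambda s)\|b\|^2>0$. Hence \eqref{eq:PH} yields
\[
y=Tu-\lambda g,\qquad\text{where }g:=Fu+Bu/t.
\]
The vector $g$ is the orthogonal projection of $Fu+b/\eps$ onto $b^\perp$, so $\|g\|\le M\gamma\eps$.

Put $D:=\|u-z(t)\|$. The operator $F+B/t$ is $\alpha$-strongly monotone. By \eqref{eq:z},
\[
\langle g,u-z(t)\rangle\ge\alpha D^2-M\eps D\ge\tfrac\alpha2D^2-M\eps^2.
\]
Using $\lambda^2\gamma^2=\lambda$, we obtain
\[
\|u-\lambda g-z(t)\|^2\le(1-\alpha\lambda)D^2+M\lambda\eps^2.
\]
For $\alpha\lambda\le1$ this implies
\[
\|u-\lambda g-z(t)\|\le(1-\alpha\lambda/2)\max\{D,\eps\}+M\lambda\eps.
\]
By \eqref{eq:jump} and \eqref{eq:t}, replacing $u-\lambda g$ by $v_{j+1}$, and $z(t)$ by $z(\eps)$ on both sides, costs at most $M\lambda\eps$. Division by $\eps$ gives \eqref{eq:contr}.

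\textbf{Step 5.} We show that the numbers $r_j:=\|v_j-z(\eps_j)\|/\eps_j$ are bounded. With $\rho$ and $\eps$ referring to stage $j$, we have
\[
r_{j+1}\le\frac{\eps}{\eps_{j+1}}\,\rho(v_{j+1})+\Big(\frac{\eps}{\eps_{j+1}}-1\Big)\|w^*\|.
\]
If the stage fails and $\eps_{j+1}=\eps$, then $r_{j+1}\le\max\{r_j,R_0\}$ by \eqref{eq:rho}. If it fails and $\eps_{j+1}<\eps$, then \eqref{eq:fail} and \eqref{eq:rho} give
\[
r_{j+1}\le r_j/2+2R_0+\|w^*\|.
\]
If it is successful, then $\eps_{j+1}=(1-\lambda^2)\eps$. For large $j$ we have $(1-\alpha\lambda/2)/(1-\lambda^2)\le1-\alpha\lambda/4$, so \eqref{eq:rho} and \eqref{eq:contr} give
\[
r_{j+1}\le(1-\alpha\lambda/4)\max\{r_j,R_0\}+M\lambda\le\max\{r_j,R_0,4M/\alpha\}.
\]
Thus there is $R_1$ such that $r_{j+1}\le\max\{r_j,R_1\}$ for all large $j$.

\textbf{Step 6.} We show that all stages with large $j$ are successful. By Step 5 and \eqref{eq:rho}, the points
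\[
w_i:=(U_\eps^iv_j-x^*)/\eps,\qquad i\ge0,
\]
satisfy $\|w_i\|\le R$, where $R$ depends on neither $i$ nor $j$. Put $\Phi w:=T'w-Fx^*$. By (R1) and the Lipschitz continuity of $F$,
\[
\|w_{i+1}-\Phi w_i\|\le M\eps.
\]
The operator $\Phi$ is firmly nonexpansive and $\fix\Phi=W$. Let $\kappa$ correspond to $R$ in (R2) and put $q:=\sqrt{1-\kappa^{-2}}$. Then
\[
d(\Phi w_i,W)^2\le d(w_i,W)^2-\|\Phi w_i-w_i\|^2\le q^2d(w_i,W)^2.
\]
Hence $d(w_{i+1},W)\le q\,d(w_i,W)+M\eps$, and
\[
\|w_{i+1}-w_i\|\le d(w_i,W)+M\eps\le M(q^i+\eps).
\]
For $i:=\lceil\log(1/\eps)/\log(1/q)\rceil$ this says that $\|U_\eps^{i+1}v_j-U_\eps^iv_j\|\le M\eps^2$. Since $\nu\to\infty$, we have $i<m_j$ and $M\le\gamma$ for all large $j$. All these stages are successful, contrary to our supposition.

\textbf{Step 7.} We have shown that only finitely many stages fail. Thus $\nu_j$ is eventually constant and $\eps_j$ eventually decreases by a fixed factor in each stage. It follows that $m_j=O(j)$, and so an iterate $u_k$ of stage $j\ge1$ has $k\le Mj^2$.

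Since $\gamma$ is now bounded, \eqref{eq:near}, \eqref{eq:jump} and \eqref{eq:xeps} give $a_{j+1}\le M\eps_{j+1}$. By \eqref{eq:all} and \eqref{eq:xeps}, we get $\|u_k-x^*\|\le M\eps_j$. Together with $j\ge\sqrt{k/M}$, this proves (ii).
\end{proof}

\begin{remark}
In case (ii) the long step size is eventually constant. The condition $\lambda_k\to0$ of \cite{GRZ17,CGRZ} is then violated, yet the whole sequence converges, including the iterates produced by the long steps.
\end{remark}

We next show that conic regularity holds for several common kinds of constraints.

\begin{theorem}\label{th:classes}
Let $F$ and $T$ be as in Theorem \ref{th:main}. The problem $(F,T)$ is conically regular in each of the following cases.
\begin{enumerate}[(i)]
\item The set $S$ is given by \eqref{eq:S} and $T$ by \eqref{eq:T}. Each $C_i$ and $Q_j$ is polyhedral or smooth. There is $\bar x\in S$ such that $\bar x$ is interior to every non-polyhedral $C_i$ and $A\bar x$ is interior to every non-polyhedral $Q_j$.
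\item $\HH_1=\RR^d$. Near $x^*$, the operator $T$ is a continuous selection of finitely many maps with Lipschitz derivatives, and $d(x,S)\le\kappa\|x-Tx\|$ for some $\kappa>0$. This includes every piecewise affine $T$.
\item $T=\mathcal L\{P_Q\}$, where $A$ has closed range and $Q$ consists of one point of this range.
\item $\HH_1=\RR^d$, $T=\mathcal L\{P_Q\}$ and $Q$ is a translate of the positive semidefinite cone which meets the range of $A$. With $N$ denoting the normal cone to $Q$ at $Ax^*$, the operator $A^*$ is injective on $\spn N$, and $-Fx^*=A^*p$ for some $p$ in the relative interior of $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Case (i).} Let $K_i$ and $\widetilde K_j$ be the tangent cones to $C_i$ at $x^*$ and to $Q_j$ at $Ax^*$. By Lemma \ref{lem:sets}, each $V_l$ has an expansion as in (R1), with $V_l'$ equal to $P_{K_i}$ or $\mathcal L\{P_{\widetilde K_j}\}$. All these operators are nonexpansive, so the expansions can be composed and averaged. Hence (R1) holds, and $T'$ is given by \eqref{eq:T} with $V_l'$ in place of $V_l$.

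Let $E$ be spanned by the finitely many normals which define the cones $K_i$, and by the images under $A^*$ of those which define the cones $\widetilde K_j$. Each $\id-V_l'$ has the form $\psi_l\circ P_E$ with a piecewise affine $\psi_l\colon E\to E$. This form is preserved by the operations in \eqref{eq:T}, so $B'$ has it too.

Let $h\in\fix T'$. Then $h\in K_i$ and $Ah\in\widetilde K_j$ for all $i,j$. For $\delta>0$ put $h_\delta:=h+\delta(\bar x-x^*)$. This direction satisfies the same inclusions. At a boundary point of a non-polyhedral set, $h_\delta$ or $A h_\delta$ lies in the open tangent half-space, and so it points into the inscribed ball. Hence $x^*+th_\delta\in S$ for small $t>0$, and $\langle Fx^*,h_\delta\rangle\ge0$. We let $\delta\to0$ and apply Lemma \ref{lem:crit}.

\textbf{Case (ii).} Let $G_1,\dots,G_r$ be the selection maps. By continuity, we may discard those with $G_i(x^*)\ne x^*$. For $\|h\|=1$, the function $\varphi(t):=T(x^*+th)-x^*$ is Lipschitz continuous. Let $t>0$ be a small point of differentiability. Some $G_i$ is selected along a sequence of other points tending to $t$, and therefore
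\[
\varphi(t)=G_i(x^*+th)-x^*,\qquad\varphi'(t)=G_i'(x^*+th)h.
\]
Thus $t\varphi'(t)-\varphi(t)=O(t^2)$, uniformly in $h$. So the derivative of $\varphi(t)/t$ is bounded almost everywhere, and (R1) follows by integration. The operator $T'$ is a continuous selection of the linear maps $G_i'(x^*)$.

If $h\in\fix T'$, then $B(x^*+th)=O(t^2)$, and hence $d(x^*+th,S)=O(t^2)$. By \eqref{eq:VI}, $\langle Fx^*,h\rangle\ge0$, and Lemma \ref{lem:crit} applies. For piecewise affine $T$, the assumed error bound follows from Theorem \ref{th:Rob}.

\textbf{Case (iii).} The operator $T$ is affine and $B'=A^*A/\|A\|^2$. By \eqref{eq:VI}, $Fx^*\in(\ker A)^\perp$. By the closed range theorem, $B'$ is an isomorphism of $(\ker A)^\perp$. This gives (R2).

\textbf{Case (iv).} The projection onto the semidefinite cone is strongly semismooth \cite{SS02}. It therefore differs from its directional linearization by $O(\|h\|^2)$ \cite[Section 7.4]{FP03}. At a point of $Q$, the directional derivative of $P_Q$ is the projection onto the tangent cone. Hence (R1) holds with $B'w=A^*P_N(Aw)/\|A\|^2$.

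Let $\Pi$ be the projection onto $\spn N$ and put $\hat p:=\|A\|^2p$. By the injectivity assumption, $\Pi A$ maps onto $\spn N$. So the affine set $\{w\colon\Pi Aw=\hat p\}\subseteq W$ is nonempty. By the same assumption, $\|P_NAw-\hat p\|\le M\|B'w+Fx^*\|$. If this residual is small, then $P_NAw$ lies in the relative interior of $N$, and hence it equals $\Pi Aw$. Thus $d(w,W)\le M\|\Pi Aw-\hat p\|\le M\|B'w+Fx^*\|$, after enlarging $M$.
\end{proof}

\begin{example}
Case (ii) does not require a description of $S$ by inequalities. Let $S$ be the solution set of an $\ell_1$-regularized least squares problem. Let $V$ be the corresponding proximal gradient operator, with a step size for which it is nonexpansive. Then $T:=(\id+V)/2$ is firmly nonexpansive and piecewise affine. Algorithm \ref{alg} therefore finds the minimizer over $S$ of any strongly convex function with a Lipschitz gradient, up to distance $\delta$, in $O(\log^2(1/\delta))$ steps.
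\end{example}

We turn to the lower bound. Suppose that the cutters in \eqref{eq:OAM} are relaxations of $T$, that is, $T_kx=x+\sigma_k(x)(Tx-x)$ with $\sigma_k(x)\ge0$. This allows $T_k=\id$ as well as any extrapolation. Whatever the $\alpha_k$ are, the iterates then satisfy
\begin{equation}\label{eq:class}
u_{k+1}=u_k-\lambda_kFu_k-\mu_k(u_k-Tu_k)\qquad\text{for some }\mu_k\ge0.
\end{equation}
One step of \eqref{eq:HSD} consists of two such steps, with $\mu_k=1$ and $\mu_k=0$.

Let $\HH_2:=L^2[\frac12,1]$ with the normalized Lebesgue measure, and let $\HH_1:=\HH_2\times\RR^2$. For $x=(f,\eta,\zeta)$ define
\begin{equation}\label{eq:ex}
\begin{gathered}
(Ax)(t):=\sqrt t\,f(t),\qquad Q:=\{0\},\qquad C_1:=\{\eta\le0\},\qquad C_2:=\{\eta\le\zeta\},\\
T:=\tfrac13\big(P_{C_1}+P_{C_2}+\mathcal L\{P_Q\}\big),\qquad Fx:=(f,\ \eta-1,\ \zeta-|\eta|).
\end{gathered}
\end{equation}
The operator $A$ is onto and $\|A\|=1$. The operator $F$ is $\frac12$-strongly monotone and $2$-Lipschitz continuous, and $x^*=0$.

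\begin{theorem}\label{th:lower}
The problem \eqref{eq:ex} is conically regular. Let $u_0:=(1,0,1)$ and let $\{u_k\}_{k=0}^\infty$ satisfy \eqref{eq:class} with arbitrary $\lambda_k\in[0,1/2]$ and $\mu_k\ge0$. Then, for every $k$,
\begin{equation}\label{eq:lower}
\|u_k-x^*\|\ge\frac{e^{-8\sqrt k}}{28}\qquad\text{and}\qquad
\|u_k-x^*\|\ge\frac1{7\big(2+\sum_{j<k}\mu_j\big)}.
\end{equation}
\end{theorem}

\begin{proof}
We have
\[
3Bx=\big(tf,\ \eta_++\tfrac12(\eta-\zeta)_+,\ -\tfrac12(\eta-\zeta)_+\big).
\]
Thus (R1) holds with $T'=T$, and $W=\{(0,3,\zeta)\colon\zeta\ge3\}$. Condition (R2) follows from $\|tf\|\ge\|f\|/2$ and from Theorem \ref{th:Rob} applied to the last two coordinates.

Write $u_j=(f_j,\eta_j,\zeta_j)$, $s_j:=\mu_j/3$ and $\beta_j:=(\eta_j)_++\frac12(\eta_j-\zeta_j)_+$. Then
\begin{align}
f_{j+1}&=(1-\lambda_j-s_jt)f_j,\label{eq:f}\\
\eta_{j+1}&=(1-\lambda_j)\eta_j+\lambda_j-s_j\beta_j,\label{eq:eta}\\
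\zeta_{j+1}&=(1-\lambda_j)\zeta_j+\lambda_j|\eta_j|+\tfrac12s_j(\eta_j-\zeta_j)_+.\label{eq:zeta}
\end{align}
In particular, $\zeta_j>0$ for all $j$.

\textbf{Step 1.} Put $e_j:=\max\{7\zeta_j,\ \eta_j+5\zeta_j\}$. We claim that
\[
e_{j+1}\ge(1-\lambda_j)e_j.
\]
If $\eta_j\le2\zeta_j$, then $e_j=7\zeta_j$ and the claim follows from \eqref{eq:zeta}. Otherwise \eqref{eq:eta} and \eqref{eq:zeta} give $\eta_{j+1}+5\zeta_{j+1}\ge(1-\lambda_j)e_j+s_j(\eta_j-2\zeta_j)$, which again proves it. We also have
\begin{equation}\label{eq:e}
\eta_j\le e_j,\qquad\beta_j\le\tfrac32e_j,\qquad\lambda_j|\eta_j|\le\tfrac17e_{j+1},\qquad e_j\le7\|u_j\|.
\end{equation}
Fix $k$, and put $\delta:=e_k$ and $\pi_j:=\prod_{i=j}^{k-1}(1-\lambda_i)$, with $\pi_k=1$. Since $e_0=7$, the claim yields
\begin{equation}\label{eq:pi}
\pi_je_j\le\delta\quad(0\le j\le k),\qquad\pi_0\le\delta/7.
\end{equation}

\textbf{Step 2.} We prove the second bound. By \eqref{eq:eta} and $\eta_0=0$,
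\[
\eta_k=1-\pi_0-\sum_{j<k}\pi_{j+1}s_j\beta_j.
\]
Since $\pi_{j+1}\le2\pi_j$, relations \eqref{eq:e} and \eqref{eq:pi} give $\pi_{j+1}\beta_j\le3\delta$. Hence $1\le\delta\big(\frac87+\sum_{j<k}\mu_j\big)$. It remains to use $\delta\le7\|u_k\|$.

For the first bound we may assume that $\|u_k\|<1/28$. Then $\ell:=\log(1/\delta)>\log4$.

\textbf{Step 3.} We show that
\begin{equation}\label{eq:budget}
\sum_{j<k}\log(1+s_j)\le4k.
\end{equation}
For every real $a$, the mean of $\log|t-a|$ over $[\frac12,1]$ is at least $-\log(4e)$, its value at $a=3/4$. If $s_j\ge1/4$, the mean of $\log|1-\lambda_j-s_jt|$ is therefore at least
\[
\log\frac{s_j}{4e}\ge\log\frac{1+s_j}{20e}\ge\log(1+s_j)-4.
\]
If $s_j<1/4$, then $1-\lambda_j-s_jt\ge1/4$, so the mean is again at least $\log(1+s_j)-4$. By \eqref{eq:f} and Jensen's inequality, the sum of these means over $j<k$ is at most $\log\|f_k\|\le0$. This proves \eqref{eq:budget}.

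\textbf{Step 4.} Let $j_0$ be the least index with $\pi_{j_0}\ge\sqrt\delta$. By \eqref{eq:pi}, $j_0\ge1$, and hence $\pi_{j_0}<2\sqrt\delta$. Since $-\log(1-\lambda)\le2\lambda$ on $[0,1/2]$, we get
\begin{equation}\label{eq:sum}
\sum_{j=j_0}^{k-1}\lambda_j\ge\frac{\ell-\log4}4.
\end{equation}
By \eqref{eq:pi}, $e_j\le\sqrt\delta$ for $j_0\le j\le k$. For $j_0\le j<k$, equation \eqref{eq:eta} gives $\lambda_j\le\eta_{j+1}+|\eta_j|+s_j\beta_j$. Multiplying by $\lambda_j\le1/2$ and using \eqref{eq:e}, we obtain
\[
\lambda_j^2\le\big(\tfrac12+\tfrac17+\tfrac34s_j\big)\sqrt\delta\le(1+s_j)\sqrt\delta.
\]
So each such $j$ with $\lambda_j\ge\delta^{1/8}$ has $\log(1+s_j)\ge\ell/4$. By \eqref{eq:budget}, there are at most $16k/\ell$ of these indices. Consequently,
\[
\sum_{j=j_0}^{k-1}\lambda_j\le\frac{8k}\ell+ke^{-\ell/8}\le\frac{16k}\ell.
\]
Together with \eqref{eq:sum}, this gives $\ell(\ell-\log4)\le64k$, and hence $\ell\le8\sqrt k+\log4$. Therefore $7\|u_k\|\ge\delta\ge e^{-8\sqrt k}/4$.
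\end{proof}

\begin{remark}
The step sizes of Algorithm \ref{alg} do not exceed $1/2$, so both Theorem \ref{th:main} and Theorem \ref{th:lower} apply to it. For the problem \eqref{eq:ex} and the starting point $(1,0,1)$, the least number of steps of the form \eqref{eq:class} with $\lambda_k\le1/2$ needed to reach accuracy $\delta$ is thus $\Theta(\log^2(1/\delta))$. This remains true when the parameters are chosen with full knowledge of the problem.

By the second bound in \eqref{eq:lower}, the method \eqref{eq:HSD} with such step sizes needs at least $1/(7\delta)-2$ iterations. Fast convergence requires unbounded coefficients $\mu_k$, and in Algorithm \ref{alg} the projection onto $H(u)$ supplies them.

Theorem \ref{th:lower} makes no claim about methods which store further vectors or which use the individual sets other than through $T$.
\end{remark}

\end{document}
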